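# Estimating frequency moments of data streams when the number of distinct items is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed $k>2$, the frequency moment $F_k$ of a stream with $n$ distinct items can be estimated to relative error $\epsilon$ in space $\tilde O(\epsilon^{-2}n^{1-2/k})$, provided that $n$ is given in advance. We ask whether the memory can instead grow as new items appear. We consider one-pass algorithms that use $s(n)$ bits while $n$ items have appeared, where $s(n)$ is nondecreasing and $s(n)/n$ is nonincreasing, on streams of length polynomial in the domain size $N$. With deletions, the optimal space is $\min\{n,\epsilon^{-2}N^{1-2/k}\}$, up to factors poly-logarithmic in $N$. Thus one cannot do substantially better than storing every item or allocating a sketch for the whole domain. If the moment of every prefix is at most $\alpha$ times the final moment, a third term $\epsilon^{-2}\alpha^{2/k}n^{1-2/k}$ enters the minimum. This bound is also tight, once $\alpha$ exceeds a constant that depends on $k$.

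## 1 Introduction

A system that monitors network addresses or database keys usually knows the domain from which its items are drawn. It seldom knows how many of them will occur. It is therefore desirable to have summaries that start small and acquire memory as they need it.

We consider streams of updates $(i,v)$, where $i\in\{1,\dots,N\}$ and the integer $v$ is added to the frequency $f_i$. We assume that the length $m=\sum|v|$ is $N^{O(1)}$. Fix a real $k>2$ and let $F_k=\sum_i|f_i|^k$. Given $0<\epsilon\le\frac12$, the task is to return, after one pass, a value $\hat F_k$ with $|\hat F_k-F_k|\le\epsilon F_k$. Implied constants may depend on $k$, and $\tilde O$ hides powers of $\log N$.

The problem is due to Alon, Matias and Szegedy [1]. Indyk and Woodruff [11] attained the exponent $1-2/k$, matching the lower bounds of [3, 6]. Bhuvanagiri, Ganguly, Kesh and Saha [4] gave a simpler algorithm, and stated its space in terms of the number $n$ of distinct items in the stream. The optimal space is now known to be $\epsilon^{-2}n^{1-2/k}$ for $\epsilon\ge n^{-1/k}$, up to logarithmic factors [9, 16, 20].

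The hash tables of [4] are sized from $n$ before the first update arrives. Since $n$ is itself a statistic of the stream, it is natural to ask whether this foreknowledge is needed. We have not found the question in the literature. The closest work concerns other problems. Pagh, Segev and Wieder [17] show that not knowing the size of a set costs about $\log\log n$ extra bits per element for approximate membership. Resizable sketches for individual frequencies are designed in [8, 21].

Let $s\ge1$ be a nondecreasing function. An algorithm has *profile* $s$ if, on every permitted stream, the following holds with probability at least $\frac23$: the answer is correct, and the state after each prefix has at most $s(n)$ bits, where $n$ counts the distinct items in that prefix. The profile is *regular* if $s(n)/n$ is nonincreasing, as it is for $n^{1-\gamma}\log^cN$. A stream has *peak ratio* at most $\alpha$ if the $k^{th}$ moment of each prefix is at most $\alpha$ times that of the whole stream. Insert-only streams have $\alpha=1$, and $\alpha=\infty$ means no restriction. The algorithm is given $N$, $\epsilon$ and $\alpha$.

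In this paper, we show that the best regular profile, up to powers of $\log N$, is
$$\Phi(n)=\min\left\{\,n,\ \ \frac{\alpha^{2/k}\,n^{1-2/k}}{\epsilon^2},\ \ \frac{N^{1-2/k}}{\epsilon^2}\right\}.$$
The upper bound holds for all $\alpha\ge1$. The lower bound holds when $\alpha$ is at least a constant $\alpha_0(k)$. It holds at every $n$, for arbitrary randomized algorithms, on streams with nonnegative frequencies and $m\le N^8$.

For unrestricted deletions, this raises the lower bound from $\epsilon^{-2}n^{1-2/k}$ to nearly $n$, throughout the range $n\le\epsilon^{-2}N^{1-2/k}$. Moreover, with profile $n^{1-\gamma}\log^{O(1)}N$ for any fixed $\gamma>0$, one cannot approximate $F_k$ substantially better than by using an estimate of $F_2$ alone.

Our algorithm is a short combination of known ideas. It uses the hierarchical sampling of [11, 4], the recursive sum of Braverman and Ostrovsky [5] (see also [19]), and the practice of chaining sketches (see [21]). The main contribution is the lower bound, which also borrows several devices:

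- Conditioning many random increments on the memory states, in order to expose linear structure, comes from [10, 13], which follow [15]. We use a central limit argument in place of their Fourier analysis.
- A single biased coordinate is the hide-and-seek problem of [18], and a spike in Gaussian noise is used in [2].
- Raising the spike at the end of the stream to gain the factor $\epsilon^{-2}$ follows [16, 20].

The new ingredient is a chain of nested random supports. We show that along this chain, the memory acquired later cannot compensate for the small memory at the start.

Section 2 collects the tools that we need, and Section 3 presents the estimator. The hard streams are constructed in Section 4 and analyzed in Section 5. Section 6 derives the lower bounds, and Section 7 concludes.

## 2 Preliminaries

In this section, we recall two streaming primitives and a form of the central limit theorem. We write $L=\log_2N$. Unmarked vector norms are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $\mathrm{TV}$ is total variation distance.

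The first primitive is COUNTSKETCH, together with an $F_2$ sketch that bounds its error.

**Theorem 2.1.** ([7, 1]) *For $1\le B\le N^{O(1)}$, there is a linear sketch with $O(BL)$ counters and $O(L^2)$ random bits, in which each item affects $O(L)$ counters. For any fixed vector $y$, it returns $\hat y$ and $\Delta$ such that $\|\hat y-y\|_\infty\le\Delta=O(\|y\|/\sqrt B)$ with probability $1-N^{-c}$, for any desired constant $c$.* □

**Theorem 2.2.** ([14], with median amplification) *Using $O(L^2)$ bits, one can maintain an estimate $\hat n$ of the number $n$ of items that have appeared so that, with probability $0.99$, $n\le\hat n\le2n$ at all times.* □

The next lemma is Lindeberg's replacement argument.

**Lemma 2.1.** *Let $g\sim\mathcal N(0,\sigma^2\mathrm{Id})$, and let $\xi_r,\xi'_r$ be finitely many centered random vectors with covariances $C_r,C'_r$. If all these vectors are independent, then*
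$$\mathrm{TV}\Big(g+\sum_r\xi_r,\ g+\sum_r\xi'_r\Big)\le\sum_r\left(\frac{\|C_r-C'_r\|_F}{\sigma^2}+\frac{\mathsf E\|\xi_r\|^3+\mathsf E\|\xi'_r\|^3}{\sigma^3}\right).$$

*Proof.* For a measurable set $U$, let $\psi(y)=\Pr\{y+g\in U\}$. Differentiating the Gaussian density gives, for symmetric $G$,
$$|\langle\nabla^2\psi,G\rangle|\le\sigma^{-4}\,\mathsf E|g^TGg-\sigma^2\operatorname{tr}G|\le\sqrt2\,\|G\|_F/\sigma^2 .$$
Similarly, the third derivative of $\psi$ in a unit direction is bounded by $\mathsf E|z^3-3z|/\sigma^3\le\sqrt6/\sigma^3$, where $z\sim\mathcal N(0,1)$. Replace $\xi_r$ by $\xi'_r$, one index at a time, and expand $\psi$ to second order about the sum of the other vectors. The constant and linear terms cancel in expectation, and the rest is bounded by the $r^{th}$ summand above. □

## 3 Estimator for $F_k$

In this section, we attain the profile $\tilde O(\Phi(n))$. If $\epsilon\le N^{-1/k}$, then $\Phi(n)=n$ and we store the frequencies exactly. We therefore assume that $\epsilon>N^{-1/k}$.

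**3.1 Data structure and algorithm.** Each update is first passed to the structure of Theorem 2.2. Let $\nu$ be the least power of two that is at least every estimate obtained so far, and let
$$A=\min\{\alpha^{2/k}\nu^{1-2/k},\ N^{1-2/k}\}.$$
An *epoch* is a maximal run of updates over which $A$ is constant, and $A_q$ is the value in epoch $q$. We condition on a successful run of this structure. Then the epochs are fixed, there are $O(L)$ of them, and $n\le\nu\le4n$.

There are levels $l=0,\dots,\Lambda$, where $\Lambda=\lceil L\rceil+6$. For each level, independently, choose pairwise independent uniform signs $\chi_l(x)\in\{\pm1\}$. Let $S_0$ be the domain and let $S_{l+1}=\{x\in S_l:\chi_l(x)=-1\}$.

For each epoch $q$ and level $l$, we keep a fresh copy of the sketch of Theorem 2.1 with $B_q=\lceil c_0L^4A_q/\epsilon^2\rceil$, where $c_0$ is a large constant. This copy receives the updates of epoch $q$ to the items of $S_l$. Only nonzero counters are stored.

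At the end, add the outputs of the level-$l$ sketches over all epochs, to obtain estimates $\hat f_{l,x}$ and an error bound $\Delta_l$. Let $\phi_{l,x}=\max\{|\hat f_{l,x}|-\Delta_l,\,0\}$ and return
$$\hat F_k=\sum_{l=0}^{\Lambda}2^l\sum_{x\in S_l}\chi_l(x)\,\phi_{l,x}^k .$$
The sum is evaluated by scanning the domain, with $O(L)$ bits of precision.

There are $O(L^2)$ sketches. Each has $O(L\min\{n,B_q\})$ nonzero counters, and a counter with its address takes $O(L)$ bits. The total space is $O(\Phi(n)L^8)$ bits.

**3.2 Error of the estimator.** Let $f$ be the final frequency vector, and let $y^q$ be the net change during epoch $q$.

**Lemma 3.1.** *If the peak ratio is at most $\alpha$, then $\|y^q\|\le2\sqrt{A_q}\,\|f\|_k$.*

*Proof.* Let $f^q$ be the vector at the end of epoch $q$. If $A_q<N^{1-2/k}$, Hölder's inequality gives $\|f^q\|^2\le\nu^{1-2/k}\|f^q\|_k^2\le A_q\|f\|_k^2$. Otherwise $q$ is the last epoch, so $f^q=f$ and the same bound holds. Finally, $y^q=f^q-f^{q-1}$ and $A_{q-1}\le A_q$. □

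**Theorem 3.1.** *For every $\alpha\in[1,\infty]$, the algorithm estimates $F_k$ on streams of peak ratio at most $\alpha$, with profile $O(\Phi(n)\log^8N)$.*

*Proof.* With probability at least $0.99$, the set $S_{\Lambda+1}$ is empty. We have
$$2^l\chi_l(x)\mathbf 1[x\in S_l]=2^l\mathbf 1[x\in S_l]-2^{l+1}\mathbf 1[x\in S_{l+1}],$$
so in that event these weights sum to $1$ over the levels, for each $x$. Hence $\hat F_k-F_k=\sum_lT_l$, where
$$T_l=2^l\sum_{x\in S_l}\chi_l(x)\big(\phi_{l,x}^k-|f_x|^k\big).$$

Let $\mathcal G_l$ be the event that all the sketches at level $l$ succeed. On this event, $|f_x|-2\Delta_l\le\phi_{l,x}\le|f_x|$ for $x\in S_l$, and so $\big|\phi_{l,x}^k-|f_x|^k\big|\le2k\Delta_l|f_x|^{k-1}$. The signs $\chi_l$ are independent of $S_l$ and of these sketches. Using their pairwise independence and then the Cauchy–Schwarz inequality,
$$\mathsf E\big[|T_l|\mathbf 1_{\mathcal G_l}\big]\le2k\Big(2^l\,\mathsf E[\Delta_l^2\mathbf 1_{\mathcal G_l}]\Big)^{1/2}\Big(2^l\,\mathsf E\sum_{x\in S_l}|f_x|^{2k-2}\Big)^{1/2}.$$

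Each item lies in $S_l$ with probability $2^{-l}$. The last factor is therefore $F_{2k-2}^{1/2}\le\|f\|_k^{k-1}$. By Minkowski's inequality and Lemma 3.1, the preceding factor is
$$O\Big(\sum_q\|y^q\|/\sqrt{B_q}\Big)=O\big(\epsilon\|f\|_k/(\sqrt{c_0}\,L)\big).$$
Thus $\sum_l\mathsf E[|T_l|\mathbf 1_{\mathcal G_l}]=O(\epsilon F_k/\sqrt{c_0})$. Markov's inequality and a union bound over the failure events complete the proof. □

## 4 The hard streams

In this section, we define two distributions of streams, called case $\beta=0$ and case $\beta=1$. From now on $N$ is large, and $o(1)$ tends to zero with $N$, uniformly in the other parameters.

**4.1 Construction.** Choose integers $n\ge1$ and $J\ge0$ with $2^Jn\le N$. For $0\le j\le J$, let
$$\sigma=N^3,\qquad n_j=2^jn,\qquad R_j=2^{J-j}\sigma^2,\qquad h_j=\big\lceil4\sqrt{R_jL}\,\big\rceil .$$
The product $W=n_jR_j=n_J\sigma^2$ does not depend on $j$. Choose also integers $1\le t\le\sqrt W$ and $0\le H\le N^4$, and let $b=t/R_0$. Note that
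$$J\le L,\qquad R_j\le N\sigma^2,\qquad t\le\sigma\sqrt N,\qquad R_0b^2\le N,\qquad b\le N^{-5/2}. \tag{4.1}$$

Let $I_J=\{1,\dots,n_J\}$, and let each $I_{j-1}$ be a uniformly random half of $I_j$. Choose $i$ uniformly from $I_0$. All vectors lie in $\mathbb R^{n_J}$, and $e_x$ denotes a standard basis vector.

The stream has *phases* $j=0,\dots,J$, in this order. Phase $j$ begins by adding $h_j$ to each item of $I_j$. It continues with $R_j$ *rounds*. Round $r$ adds to each $x\in I_j$ an independent uniform sign $u_{r,x}$. There is one exception: in case 1, the signs $u_{r,i}$ of phase $0$ have mean $b$. Items are always listed in increasing order.

Let $X=\sum_ru_r$, summed over all phases. Draw an independent $g\sim\mathcal N(0,\sigma^2\mathrm{Id})$ and put
$$Y=X-\beta te_i+g .$$
The stream closes by adding the vector $He_i-\lfloor Y\rfloor-\sum_{j<J}h_j\mathbf 1_{I_j}$, with one update per item. The final frequency vector is
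$$f=h_J\mathbf 1_{I_J}-\lfloor g\rfloor+(H+\beta t)e_i . \tag{4.2}$$

**Lemma 4.1.** *In either case, the following hold with probability $1-o(1)$.*

1. *Every item has positive frequency from its first update onward.*
2. *$m\le N^8$, and $1\le h_J-\lfloor g_x\rfloor\le2h_J$ for all $x$.*
3. *The frequency vector of every prefix has $\ell_k$ norm at most $\|f\|_k+t+O\big(2^{J(1/2-1/k)}h_Jn_J^{1/k}\big)$.*

*Proof.* By Hoeffding's maximal inequality, the partial sums of one item's signs in phase $j$ stay at distance less than $h_j$ from their means, except with probability $2e^{-8L}$. Also $\Pr\{|g_x|\ge h_J\}\le2e^{-8L}$. We take a union bound over items and phases.

The contribution of phase $j$ to an item of $I_j$ then stays in $[1,2h_j]$, apart from at most $t$ more for item $i$ in phase $0$. During the closing updates, each item has either its previous frequency or its final one. This gives the first claim. The third follows as well, since $h_jn_j^{1/k}=\Theta(\sqrt{WL}\,n_j^{1/k-1/2})$ is a geometric sequence up to constants. The rounds contribute $(J+1)W\le(L+1)N^7$ to $m$, and the other updates contribute at most $N^6$. □

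By the first claim, our lower bounds also hold if $n$ denotes the current number of items with positive frequency.

**4.2 Discussion.** The following informal picture is not used in the proofs. Suppose that during phase $j$, the algorithm keeps a linear sketch whose row space $V_j$ has dimension $d_j\ll n_j$. At the end it sees $Y$. It can then compute $\langle a,\beta te_i-g\rangle$ whenever it knows $\langle a,X\rangle$, that is, whenever the restriction of $a$ to $I_j$ lies in $V_j$ for every $j$.

To detect the bias, the algorithm would like $a$ to be large on $I_0$ and small elsewhere. However, in phase $j$ it has almost entirely forgotten which half of $I_j$ is old. Every vector of $V_j$ therefore looks alike on $I_{j-1}$ and on $I_j$. Following the chain, $a$ is as large on a typical item of $I_J$ as on a typical item of $I_0$.

Thus $a$ collects noise from all $n_J$ items, while it has only $d_0$ degrees of freedom on $I_0$. This is the situation of a COUNTSKETCH with $d_0$ buckets, which needs $t^2\gtrsim W/d_0$. The later and larger values of $d_j$ do not help.

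Forgetting is essential here. If each update carried the arrival rank of its item, one could keep a separate $F_k$ sketch for the ranks in each interval $[2^j,2^{j+1})$ and add the answers.

## 5 Analysis

In this section, we show that a slowly growing algorithm cannot tell the two cases apart. The algorithm may be nonuniform, may know its position in the stream, and is not charged for its random bits.

Fix these bits. Force the algorithm into an absorbing failure state if it exceeds $s(n_j)$ bits during phase $j$. This does not affect runs that respect the profile $s$. With $d_j=2s(n_j)$, at most $2^{d_j}$ states are then available in phase $j$. Throughout the section, we assume that
$$d_j\le n_j/L^3\quad(0\le j\le J)\qquad\text{and}\qquad t^2d_0\le W/L^5. \tag{5.1}$$

The *transcript* $\Pi$ consists of the sets $I_j$, the item $i$, and the states at the beginning and end of every round. The final state is a function of $(\Pi,Y)$, and this function is the same in both cases. Probabilities refer to case 0 unless stated otherwise.

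**5.1 The subspace recorded in a phase.** Given $\Pi$, the vectors $u_r$ are independent. Each is uniform on the set of sign vectors that lead from the initial state of its round to the final state. Let $\mu_r$ and $C_r$ be the mean and covariance of this distribution. Define
$$K_j=\frac1{R_j}\sum_{r\in\text{phase }j}\mu_r\mu_r^T,\qquad\Sigma_j=\sum_{r\in\text{phase }j}C_r,\qquad\Sigma=\sigma^2\mathrm{Id}+\sum_j\Sigma_j .$$
Thus $\Sigma$ is the covariance of $Y$ given $\Pi$. Let $Q_j$ be the coordinate projection onto $I_j$, and let $M_j=\Sigma_j-R_j(Q_j-K_j)$.

**Lemma 5.1.** *With probability $1-o(1)$, we have $\operatorname{tr}K_j\le2d_j$ and $\|M_j\|_F\le\sigma^2/N$ for all $j$.*

*Proof.* Let $u$ be a uniform sign vector, and let $U$ be a set of probability $p$ with $\mathsf E[u\mid U]=\mu$. By Jensen's inequality,
$$e^{\|\mu\|^2}\le\mathsf E[e^{\langle\mu,u\rangle}\mid U]\le p^{-1}e^{\|\mu\|^2/2},$$
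so $\|\mu\|^2\le2\ln(1/p)$. The final state of a round $r$ of phase $j$ has entropy at most $d_j$ bits. Therefore, conditioned on the sets, on $i$, and on all earlier rounds,
$$\mathsf E\mu_r=0,\qquad\mathsf E\|\mu_r\|^2\le(2\ln2)\,d_j,\qquad\mathsf E[C_r+\mu_r\mu_r^T]=Q_j . \tag{5.2}$$

It follows that $\operatorname{tr}K_j$ is at most $(2\ln2)d_j$ plus an average of $R_j$ martingale differences bounded by $N$. This average has variance at most $N^2/R_j\le N^{-4}$, so the first bound fails with probability $O(N^{-4})$.

Also, $M_j=\sum_r(C_r+\mu_r\mu_r^T-Q_j)$ is a sum of martingale differences with entries in $[-1,1]$. Hence $\mathsf E\|M_j\|_F^2\le R_jN^2\le N^3\sigma^2$. Since $(\sigma^2/N)^2=N^4\sigma^2$, the second bound fails with probability at most $1/N$. There are at most $L+1$ phases. □

Let $V_j$ be the span of the eigenvectors of $K_j$ with eigenvalue greater than $\frac12$, and let $P_j$ be the orthogonal projection onto $V_j$. Suppose that the conclusion of Lemma 5.1 holds. Then $\dim V_j\le4d_j$.

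Moreover, $R_j(Q_j-K_j)=\Sigma_j-M_j$ has no eigenvalue below $-\sigma^2/N$. Its matrix absolute value is therefore at most $\Sigma_j+(3\sigma^2/N)\mathrm{Id}$. Consequently,
$$\Sigma\ \succeq\ R_j|Q_j-K_j|+\tfrac12\sigma^2\mathrm{Id}\ \succeq\ \tfrac12R_j(Q_j-P_j). \tag{5.3}$$

**5.2 Passing from one phase to the previous one.** Let $\rho_j(v,\theta)$ be the fraction of items $x\in I_j$ with $|v_x|>\theta$.

**Lemma 5.2.** *With probability $1-o(1)$, for every $j\ge1$ with $\dim V_j\le4d_j$, every $v\in V_j$ and every $\theta\ge0$,*
$$\rho_{j-1}(v,\theta)\le\rho_j(v,\theta)+L^{-5/4}.$$

*Proof.* Condition on $I_j$ and on the signs of phase $j$. The set $I_{j-1}$ is still a uniformly random half of $I_j$. Under this conditioning, $V_j$ is determined by the state at the beginning of the first round of phase $j$. It therefore belongs to a list of at most $2^{d_j}$ subspaces, and this list does not depend on $I_{j-1}$.

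Consider a listed subspace of dimension at most $4d_j$. As $v$ ranges over it and $\theta$ varies, the sets $\{x\in I_j:v_x>\theta\}$ form a class of VC dimension at most $4d_j+1\le5n_j/L^3$. Each set $\{x\in I_j:|v_x|>\theta\}$ is a union of two members of this class. By the Sauer–Shelah lemma, the number of these sets, over the whole list, is $\exp(O(n_j\log L/L^3))$.

Fix one of them. By Hoeffding's bound for sampling without replacement, its density in $I_{j-1}$ exceeds its density in $I_j$ by more than $L^{-5/4}$ with probability at most $\exp(-n_jL^{-5/2})$. Since $n_j\ge2L^3$, a union bound gives failure probability at most $\exp(-\frac12n_jL^{-5/2})\le e^{-\sqrt L}$. Finally, sum over the $J\le L$ values of $j$. □

Call $\Pi$ *good* if the conclusions of Lemmas 5.1 and 5.2 hold. This property does not involve $i$.

**Lemma 5.3.** *If $\Pi$ is good, then for every vector $a$,*
$$\rho_0\Big(P_0a,\ 3L^2\sqrt{a^T\Sigma a/W}\Big)=O(L^{-1/4}).$$

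*Proof.* We may assume that $a^T\Sigma a=1$. Let $\theta=L/\sqrt W$ and $w_j=(Q_j-P_j)a$. By (5.3), $\|w_j\|^2\le2/R_j=2n_j/W$. Hence at most $2n_j/L^2$ entries of $w_j$ exceed $\theta$ in absolute value. Define
$$p_j=\rho_j\big(P_ja,\ (2J-2j+1)\theta\big).$$
Since $\|P_Ja\|^2\le\|a\|^2\le\sigma^{-2}=n_J/W$, we have $p_J\le L^{-2}$.

On the coordinates in $I_{j-1}$, we have $P_{j-1}a=P_ja+w_j-w_{j-1}$. Therefore, by Lemma 5.2,
$$p_{j-1}\le\rho_{j-1}\big(P_ja,(2J-2j+1)\theta\big)+\frac{2n_j+2n_{j-1}}{L^2n_{j-1}}\le p_j+L^{-5/4}+6L^{-2}.$$
As $J\le L$, we obtain $p_0=O(L^{-1/4})$. The threshold in $p_0$ is $(2J+1)\theta\le3L^2/\sqrt W$. □

The next bound involves $d_0$ but none of the later $d_j$.

**Lemma 5.4.** *If $\Pi$ is good, then $\|\Sigma^{-1/2}K_0e_x\|^2=O(L^4d_0/W)$ for all but an $O(L^{-1/4})$ fraction of the items $x\in I_0$.*

*Proof.* We bound the contributions of $P_0$ and $K_0-P_0$ separately.

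Let $\lambda_x=\|\Sigma^{-1/2}P_0e_x\|$. Let $z$ be a standard Gaussian vector in the range of $\Sigma^{-1/2}P_0$, and put $a=\Sigma^{-1/2}z$. The range has dimension at most $4d_0$, so $a^T\Sigma a=\|z\|^2\le40d_0$ with probability at least $0.9$. Also $(P_0a)_x\sim\mathcal N(0,\lambda_x^2)$, so $|(P_0a)_x|\ge\lambda_x$ with probability at least $0.3$.

Thus an item with $\lambda_x>3L^2\sqrt{40d_0/W}$ is counted by $\rho_0$ in Lemma 5.3 with probability at least $0.2$. That lemma holds for every $a$. Taking expectations over $z$, such items form an $O(L^{-1/4})$ fraction of $I_0$.

Next, by the first inequality of (5.3),
$$\sum_x\|\Sigma^{-1/2}(K_0-P_0)e_x\|^2\le\operatorname{tr}\Big[(K_0-P_0)^2\big(R_0|Q_0-K_0|+\tfrac12\sigma^2\mathrm{Id}\big)^{-1}\Big].$$
An eigenvalue $\kappa\le\frac12$ of $K_0$ contributes at most $\kappa^2/(R_0(1-\kappa))$. An eigenvalue $\kappa>\frac12$ contributes at most $|1-\kappa|/R_0$. Both quantities are at most $\kappa/R_0$, so the sum is at most $2d_0/R_0=2d_0n_0/W$. By Markov's inequality, at most a $2/L$ fraction of the terms with $x\in I_0$ exceed $Ld_0/W$. □

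**5.3 Comparing the two cases.**

**Lemma 5.5.** *The distributions of $\Pi$ in the two cases are at total variation distance $o(1)$.*

*Proof.* Relative to case 0, the signs in case 1 have density $\prod_r(1+bu_{r,i})$, where $r$ ranges over phase $0$. By conditional independence, $\Pi$ has density $\prod_r(1+b\mu_{r,i})$. In case 0, the item $i$ is uniform in $I_0$ given the rest of $\Pi$. Using (5.2) and $-\ln(1+y)\le-y+y^2$ for $|y|\le\frac12$, the relative entropy of case 0 with respect to case 1 is
$$-\sum_r\mathsf E\ln(1+b\mu_{r,i})\le b^2\sum_r\mathsf E\mu_{r,i}^2\le\frac{2b^2R_0d_0}{n_0}=\frac{2t^2d_0}{W}\le\frac2{L^5}.$$
Pinsker's inequality completes the proof. □

**Theorem 5.1.** *Under (5.1), the distributions of $(\Pi,Y)$ in the two cases are at total variation distance $o(1)$.*

*Proof.* In case 0, with probability $1-o(1)$, the transcript is good and $i$ satisfies the bound of Lemma 5.4. By Lemma 5.5, it suffices to fix such a transcript and compare the two conditional distributions of $Y$.

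In case 1, the $u_r$ are again independent given $\Pi$. Outside phase $0$, their distributions are unchanged. In phase $0$, they are reweighted by $(1+bu_{r,i})/(1+b\mu_{r,i})=1+O(b)$. The new means and covariances therefore satisfy
$$\mu'_r=\mu_r+\frac{b\,C_re_i}{1+b\mu_{r,i}},\qquad\|C'_r-C_r\|_F=O(bN).$$

In each case, use Lemma 2.1 to replace every centered $u_r$ by a Gaussian with covariance $C_r$. There are at most $2N\sigma^2$ rounds, and all the third moments are $O(N^{3/2})$. By (4.1), the error is
$$O\big(tN/\sigma^2+N^{5/2}/\sigma\big)=o(1).$$
Thus in both cases $Y$ is within $o(1)$ of a Gaussian with covariance $\Sigma$.

The difference between the two means is $\delta=\sum_r(\mu'_r-\mu_r)-te_i$. Since $\|C_re_i\|\le\sqrt N$, dropping the denominators $1+b\mu_{r,i}$ changes $\delta$ by a vector of norm at most $2R_0b^2\sqrt N=o(\sigma)$. What remains is
$$b\Sigma_0e_i-te_i=-tK_0e_i+bM_0e_i ,$$
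and $\|bM_0e_i\|\le N^{-5/2}\sigma^2/N=o(\sigma)$. Since $\Sigma\succeq\sigma^2\mathrm{Id}$, Lemma 5.4 and (5.1) give
$$\|\Sigma^{-1/2}\delta\|\le t\,\|\Sigma^{-1/2}K_0e_i\|+o(1)=O(L^{-1/2})+o(1).$$
The two Gaussians are at distance at most $\frac12\|\Sigma^{-1/2}\delta\|=o(1)$. □

The bound is uniform over the random bits of the algorithm, and so it also holds after averaging over them.

## 6 Lower bounds

We can now state the main result of the paper.

**Theorem 6.1.** *Fix $k>2$, and let $0<\epsilon\le\frac12$. Consider the estimation of $F_k$ to relative error $\epsilon$, in one pass, on streams with $m\le N^8$ and peak ratio at most $\alpha$.*

1. *For every $\alpha\in[1,\infty]$, there is an algorithm with a regular profile $O(\Phi(n)\log^8N)$.*
2. *There is a constant $\alpha_0=\alpha_0(k)$ such that, for $\alpha\in[\alpha_0,\infty]$, every algorithm with a regular profile $s$ has $s(n)=\Omega(\Phi(n)/\log^6N)$ for all $1\le n\le N$. This holds even if the frequencies are nonnegative at all times.*

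*Proof.* The first part is Theorem 3.1. For the second, we may assume that $N$ is large. Fix $n$, and for any $J$ with $n_J\le N$ put
$$H=h_J\lceil n_J^{1/k}\rceil,\qquad\eta=\max\{\epsilon,\,n_J^{-1/k}\},\qquad t=\lceil c_2\eta H\rceil,$$
where the constant $c_2$ is chosen below. Suppose that (5.1) holds, so that in particular $t\le\sqrt W$.

We first show that a correct estimate separates the two cases. By (4.2), the quantity $Z=\sum_{x\ne i}|f_x|^k$ has the same distribution in both. It is a sum of independent terms, with mean $\bar Z=O(H^k)$ and standard deviation $O(\sqrt{n_J}\,h_J^k)=O(\eta H^k)$. By Lemma 4.1, $f_i$ lies between $H+\beta t$ and $H+\beta t+2\eta H$ with probability $1-o(1)$.

We apply Chebyshev's inequality to $Z$ and use $(H+t)^k\ge H^k+tH^{k-1}$. With probability $0.99-o(1)$, every correct estimate satisfies
$$\hat F_k\le\bar Z+H^k+c_1\eta H^k\quad\text{in case 0},$$
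$$\hat F_k\ge\bar Z+H^k+(\tfrac12c_2-c_1)\eta H^k\quad\text{in case 1},$$
where $c_1$ depends only on $k$. With $c_2=5c_1$, a fixed threshold separates these ranges.

Next we bound the peak ratio. On the event of Lemma 4.1, $\|f\|_k\ge H\ge h_Jn_J^{1/k}$, and $t=O(H)$. The peak ratio is therefore at most $\alpha_02^{J(k/2-1)}$, for a constant $\alpha_0$. Choose the largest $J$ for which this is at most $\alpha$ and $n_J\le N$. Then
$$n_J^{1-2/k}=\Omega\big(\min\{\alpha^{2/k}n^{1-2/k},\,N^{1-2/k}\}\big).$$

With this choice, the stream is permitted with probability $1-o(1)$. The algorithm then identifies each case with probability at least $\frac23-0.01-o(1)$. This contradicts Theorem 5.1, so (5.1) fails.

If its first condition fails for some $j$, regularity gives $s(n)/n\ge s(n_j)/n_j>1/(2L^3)$, which suffices since $\Phi(n)\le n$. Otherwise, since $t^2=O(\eta^2\sigma^2Ln_J^{2/k})$,
$$s(n)>\frac{W}{2t^2L^5}=\Omega\left(\frac{\min\{\epsilon^{-2}n_J^{1-2/k},\ n_J\}}{L^6}\right)=\Omega\left(\frac{\Phi(n)}{L^6}\right).\qquad□$$

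Regularity was used only in the last step. For any profile, either the stated bound holds at $n$, or $s(n')>n'/(2L^3)$ for some $n\le n'\le N$.

We give two further consequences of Theorem 5.1. Both concern nonnegative streams with $m\le N^8$ and unrestricted peak ratio. Recall that $F_k\le F_2^{k/2}\le N^{k/2-1}F_k$. An $F_2$ sketch of $O(\log N)$ bits [1] therefore approximates $F_k$ within a factor $O(N^{k/2-1})$.

**Corollary 6.1.** *Fix $0<\gamma\le1$ and $c\ge0$. If an algorithm with profile $n^{1-\gamma}\log^cN$ returns a value between $F_k$ and $D\cdot F_k$, then $D\ge N^{k/2-1}/\log^{O(1)}N$, where the exponent depends on $k$, $\gamma$ and $c$.*

*Proof.* Take $n=\lceil(2L^{c+3})^{1/\gamma}\rceil$ and the largest possible $J$. Let $H=0$ and $t=\lfloor\sqrt{W/(d_0L^5)}\rfloor\ge\sigma\sqrt N/L^{O(1)}$. Then (5.1) holds. By Lemma 4.1, with probability $1-o(1)$, we have $F_k\le N(2h_J)^k$ in case 0 and $F_k\ge t^k$ in case 1. By Theorem 5.1, $D$ is at least the ratio of these bounds. □

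The same obstacle applies to COUNTSKETCH, even if accuracy is required only after most of the domain has appeared.

**Corollary 6.2.** *Suppose that an algorithm with a regular profile $s$ estimates the frequency of a queried item to within $\|f\|/\sqrt B$, on streams in which more than $N/2$ items appear. Then $s(n)=\Omega(\min\{n,B\}/\log^6N)$ for all $n\le N$.*

*Proof.* Take the largest possible $J$, so that $n_J>N/2$. We may reduce $B$ so that $B\le n_J$, and the claim is trivial if $B<16$. Let $\tau=h_J\sqrt{n_J/B}$, $t=\lceil10\tau\rceil$ and $H=0$, and query item $i$.

On the event of Lemma 4.1, $\|f\|\le2h_J\sqrt{n_J}+\beta t$. A correct answer is then at most $4\tau$ in case 0, and at least $\frac34t-2\tau>5\tau$ in case 1. Hence (5.1) fails. Either $s(n)>n/(2L^3)$, or $s(n)>W/(2t^2L^5)=\Omega(B/L^6)$. □

## 7 Conclusions

We have determined, up to powers of $\log N$, the best regular profile for estimating $F_k$, $k>2$, on polynomial-length streams with peak ratio bound $\alpha\ge\alpha_0(k)$. Not knowing $n$ multiplies the space by $\alpha^{2/k}$, until it becomes cheaper to store every item or to sketch the whole domain.

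Our hard streams contain many cancelling updates, even while $n$ is small. The lower bound therefore does not cover the bounded-deletion model of [12], which limits the total amount deleted. Nor does it cover algorithms whose memory may grow with the number of updates. We leave the optimal profiles in those settings open.
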